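\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{lemma}[theorem]{\sc Lemma}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title[Stability of restless fractional networks]{Stability of Networks of Restless Time-Fractional Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queues, multiclass networks, Jackson networks, fractional Poisson process, recurrence}
\subjclass[2020]{Primary 60K25, 90B15. Secondary 60K05, 60G55}

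\begin{document}

\begin{abstract}
We classify recurrence and transience for finite open multiclass networks of restless fractional servers. Customers enter an initially empty network according to one fractional Poisson process of index $\alpha\in(0,1)$ and follow independent Markovian routes. Station $j$ completes services at the events of its own independent fractional Poisson process of index $\beta_j\in(0,1]$, under any non-idling discipline.

The role of the traffic intensity is played by the number $\varrho$, the largest sum of $1-\beta_j$ over the stations serving a communicating set of classes. On the boundary $\varrho=1$ a second, combinatorial parameter $d$ enters. With one class per station, it is the number of communicating sets whose sum equals $1$. We prove that the network almost surely empties infinitely often if and only if $\alpha\le\min_j\beta_j$ and either $\varrho<1$, or $\varrho=1$ and $d\le2$. In all other cases its population is $t^{\alpha+o(1)}$ almost surely. For $\alpha\le\min_j\beta_j$, the probability of being empty at time $t$ stays bounded away from zero if $\varrho<1$, equals $(\log t)^{-d/2+o(1)}$ if $\varrho=1$, and is polynomially small if $\varrho>1$.

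The criterion does not involve the rates, the discipline, or the values of the positive routing probabilities. In particular, an arbitrarily small probability of feedback between two stations of index below $1/2$ makes a network transient, however slow the arrivals are.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and preliminaries}

The first question about a queueing network is whether it keeps up with its input. For the networks of Jackson \cite{Jackson} the answer comes from the traffic equations: the network is positive recurrent exactly when each station has load below one. With several classes per station, stability may also depend on the service discipline, and it is studied through fluid limits \cite{Dai,Bramson}. This theory is built on the mean inter-arrival and service times.

Fractional queues model bursty systems in which these means are infinite. They replace exponential times by Mittag-Leffler times, and Poisson processes by fractional Poisson processes (FPPs). Equivalent descriptions of the M/M/1 queue then lead to different models \cite{CPP,BGS,AC}. Two of them are relevant here.

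\medskip
{\bf Ordinary server.} A new service time starts whenever a customer reaches the server. This is a GI/GI/1 queue with infinite means \cite{Szczotka,AC}.

\medskip
{\bf Restless server.} Services are completed at the events of an FPP that runs regardless of the state of the queue. This is the fractional case of autonomous service in the sense of Borovkov \cite{Borovkov}.

\medskip
Consider one restless server with arrival index $\alpha$ and service index $\beta$. Butt, Georgiou and Scalas \cite{BGS} showed that the queue empties infinitely often if $\alpha<\beta$, and treated $\alpha=\beta$ under a condition on the rates. Georgiou, Scalas and Vysotsky \cite{GSV} introduced priority classes and removed that condition: for $\alpha=\beta<1$ the queue empties infinitely often whatever the rates are. So the ratio of the rates does not govern recurrence, and one would like to know what does.

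The single-server results suggest that it is enough to compare the arrival index with each service index. For networks of ordinary servers this comparison does guarantee recurrence (Remark~\ref{rem:ordinary}). For restless servers it does not, and this article finds the missing condition.

\subsection{Contributions and summary of results}
We consider a finite open multiclass network with Markovian routing, one FPP of arrivals of index $\alpha<1$, and one restless server of index $\beta_j$ at each station $j$. To a set $S$ of stations we attach the number
\begin{equation}\label{eq:Delta}
\Delta(S)=\sum_{j\in S}(1-\beta_j).
\end{equation}
Let $\varrho$ be the largest value of $\Delta$ on the station set of a communicating set of classes. Provided that $\alpha\le\min_j\beta_j$, we show that $\varrho$ behaves like a traffic intensity. If $\varrho<1$, the probability of an empty network does not decay. If $\varrho>1$, the population tends to infinity. If $\varrho=1$, the probability of an empty network is $(\log t)^{-d/2+o(1)}$ for an explicit integer $d\ge1$. The network then resembles a $d$-dimensional random walk run in logarithmic time, and is recurrent exactly when $d\le2$. These results hold for every non-idling discipline.

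Here is the mechanism, informally. About $t^\alpha$ customers arrive by time $t$, so some of them must go around a given feedback loop of order $\log t$ times. Each tour requires a service event at every station of the loop. On a large scale, the events of station $j$ form a set of dimension $\beta_j$. If the codimensions add up to less than $1$, these sets meet, and many tours can be completed near a common point. If they add up to more than $1$, typically only a bounded number of tours fit into $(t,2t]$, although each station may serve very many customers in that period. If the sum is exactly $1$, room for $\log t$ tours appears with probability of order $(\log t)^{-1/2}$. The parameter $d$ counts how many such events are needed to empty the network.

The threshold $\Delta=1$ is familiar from intersections of regenerative sets and renewal processes \cite{Hawkes,AB}, and we use the first and second moment methods customary in that subject. The closest work outside queueing is by Fontes, Gomes and Sanchis \cite{FGS}. They show that a contact process on a finite connected graph with $k$ vertices, with renewal cures of index $\beta\in(1/2,1)$, can survive when $k(1-\beta)>1$. The successive rounds in Section~\ref{subsec:upper} are similar to a construction of theirs. The logarithmic slowing of a single particle that waits for a succession of ageing clocks was found in \cite{Lomholt}. For the stability boundary of Markovian Jackson networks, see \cite{Popov}.

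Intersection criteria alone do not decide whether a network empties. We need to count the tours, and to show that the tours come with enough service capacity in the right order. We also need to handle loops that share stations. To our knowledge, the resulting classification is new for every network in which a feedback loop involves two or more fractional stations.

{\bf Structure of the article:} Sections~\ref{subsec:fpp} and~\ref{subsec:model} give the background and the model. The results are stated in Section~\ref{sec:results}. Those on the service processes are proved in Section~\ref{sec:clocks}, and those on the network in Section~\ref{sec:network}. Section~\ref{sec:example} gives examples, and Appendix~\ref{app} collects auxiliary facts.

\subsection{Fractional Poisson clocks}\label{subsec:fpp}
For $\beta\in(0,1]$ and $\mu>0$, a process $D\sim\mathrm{FPP}(\beta,\mu)$ is a renewal process whose inter-event times have tail
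\[
\bar F(x)=E_\beta(-\mu^\beta x^\beta),\qquad E_\beta(w)=\sum_{k\ge0}\frac{w^k}{\Gamma(1+\beta k)}.
\]
For $\beta=1$ it is a Poisson process. We call $D$ a \emph{clock} and its events \emph{rings}. We write $D(I)$ for the number of rings in an interval $I$, and $D(t)=D(0,t]$. The \emph{age} at time $s$ is the time since the last ring, or $s$ if there has been none. The future of a clock depends on its past only through its age.

We use the following standard facts \cite{GKMR,MNV,GSV}.
\begin{itemize}
\item[(F1)] $\bar F$ is completely monotone. In particular, it is log-convex and the density $f=-\bar F'$ is non-increasing.
\item[(F2)] If $\beta<1$, then $\bar F(x)\sim(\mu x)^{-\beta}/\Gamma(1-\beta)$ as $x\to\infty$.
\item[(F3)] The renewal function is $U(t)=\E D(t)=(\mu t)^\beta/\Gamma(1+\beta)$. Its density $u$ is non-increasing.
\item[(F4)] $t^{-\beta}D(t)$ converges in law to $\mu^\beta Y_\beta(1)$, where $Y_\beta$ is the inverse $\beta$-stable subordinator. The limit is positive, and it is unbounded if $\beta<1$.
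\end{itemize}
By (F4),
\begin{equation}\label{eq:many}
\liminf_{t\to\infty}\P\{D(t)\ge t^\alpha\}>0\qquad\text{if }\alpha<1\text{ and }\alpha\le\beta.
\end{equation}

\subsection{The multiclass network}\label{subsec:model}
There are $J$ stations and $K$ classes. Each class is served at one specified station, and each station serves at least one class. If each station serves exactly one class, we speak of a \emph{Jackson network}.

The network is empty at time $0$. Customers arrive at the rings of $N\sim\mathrm{FPP}(\alpha,\lambda)$. A new customer has class $k$ with probability $p_k$. After a service, a customer of class $k$ changes to class $k'$ with probability $P_{kk'}$, and leaves with probability $1-\sum_{k'}P_{kk'}$. We assume that $P$ has spectral radius less than $1$ and that every class is visited with positive probability. A \emph{route} is a finite sequence of classes, from entry to exit, that has positive probability. Each customer draws its whole route on arrival.

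Station $j$ has a clock $D_j\sim\mathrm{FPP}(\beta_j,\mu_j)$. The processes $N,D_1,\dots,D_J$ and the routes are independent, so almost surely no two rings coincide. When $D_j$ rings and station $j$ is not empty, exactly one customer there is served and moves on at once. A ring at an empty station is lost. The rule that selects the customer is the \emph{discipline}. It may be any measurable rule, such as FIFO or static priorities, and it may even depend on the future.

Let $Q(t)$ be the total number of customers in the network at time $t$. Let $\F_t$ be generated by all rings up to time $t$ and the routes of the customers who have arrived by then. The queue of \cite{GSV} is the case $J=1$, $P=0$, with static priorities.

Two classes \emph{communicate} if they are equal or each can be reached from the other under $P$. The equivalence classes are called \emph{components}. Let $S(\cC)$ be the set of stations serving the classes of a component $\cC$, and put
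\begin{equation}\label{eq:rho}
\varrho=\max_{\cC}\Delta(S(\cC)).
\end{equation}
A set $S$ of stations is \emph{subcritical}, \emph{critical} or \emph{supercritical} according as $\Delta(S)<1$, $\Delta(S)=1$ or $\Delta(S)>1$. We apply the same words to a component through $S(\cC)$. Any single station is subcritical.

A \emph{clearing sequence} is a finite sequence $S_1,\dots,S_m$ of non-empty sets of stations, none supercritical, with the following property: every route can be cut into $m$ consecutive, possibly empty, pieces so that the $l$-th piece uses only stations in $S_l$. A route never returns to a component that it has left. Hence, if $\varrho\le1$, the sets $S(\cC)$ in a topological order form a clearing sequence. In that case we define
\begin{equation}\label{eq:d}
d=\text{the least number of critical terms in a clearing sequence}.
\end{equation}

Clearly $d=0$ if $\varrho<1$. To describe $d$ when $\varrho=1$, let $\cC$ be a component with at least two classes. From any class of $\cC$ there is a closed path, of length at most $K^2$, through all classes of $\cC$. We call it a \emph{tour}. Inserting tours into a route gives another route. If a route with $m$ consecutive tours of $\cC$ is cut into $m$ pieces, some piece contains a whole tour. So every clearing sequence has a term containing $S(\cC)$, and $d\ge1$ if $\varrho=1$. The union of two disjoint critical sets is supercritical. Therefore, \emph{in a Jackson network with $\varrho\le1$, $d$ is the number of critical components}.

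\section{Results}\label{sec:results}

There are two groups of results: estimates on the joint activity of several clocks, and the classification of networks that follows from them. Throughout, $\alpha\in(0,1)$, $\beta_j\in(0,1]$ and $\lambda,\mu_j>0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network and on parameters that have been fixed, but not on the discipline.

\subsection{The service clocks}
Let $S$ be a non-empty set of stations. An interval is \emph{$S$-complete} if every clock of $S$ rings in it. Let $R_S(I)$ be the largest number of disjoint $S$-complete subintervals of $I$. This bounds the number of tours through $S$ that one customer can make during $I$.

\begin{theorem}[Number of complete intervals]\label{thm:rounds}
\leavevmode
\begin{enumerate}
\item If $\Delta(S)=1$, then for all $s\ge0$, $x\ge r\ge1$ and $n\ge1$,
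\[
\P\{R_S(s+x,s+x+r]\ge n\mid\F_s\}\le C\,\frac rx\,n^{-1/2}.
\]
\item If $\Delta(S)>1$, there is $\gamma>0$ such that for all $t>a\ge1$ and $n\ge1$,
\[
\P\{R_S(a,t]\ge n\}\le C(t/a)^\gamma e^{-cn}.
\]
\end{enumerate}
\end{theorem}

To drain a network we need more than complete intervals. The early ones must contain enough rings to serve a population of order $T^\alpha$, and the later ones enough to serve what is left. For $z>1$ and $\eps\in(0,1)$, put $n_T=\lceil\alpha\log_zT\rceil$. Let $\cE_S(T)$ be the event that $(2T,6T]$ contains disjoint intervals $I_0,\dots,I_{n_T-1}$, in this order, with
\begin{equation}\label{eq:cascade}
D_i(I_l)>\eps z^{-l}T^\alpha\qquad\text{for all }i\in S\text{ and all }l.
\end{equation}

\begin{theorem}[Cascades of service]\label{thm:cascade}
Suppose that $\Delta(S)\le1$ and $\alpha\le\beta_i$ for all $i\in S$. For every $z>1$ there are $\eps\in(0,1)$ and $c>0$ such that, for all large $T$,
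\[
\P(\cE_S(T)\mid\F_T)\ge
\begin{cases}
c,&\Delta(S)<1,\\
c(\log T)^{-1/2},&\Delta(S)=1.
\end{cases}
\]
\end{theorem}

\subsection{The network: recurrence and transience}
We call the network \emph{recurrent} if almost surely $Q(t)=0$ for arbitrarily large $t$, and \emph{transient} if $Q(t)\to\infty$ almost surely. This notion of transience is stronger than the property $\limsup Q(t)=\infty$ considered in \cite{GSV}, and it excludes recurrence.

\begin{theorem}[Recurrence and transience]\label{thm:main}
Under any discipline, the network of Section~\ref{subsec:model} is recurrent if and only if
\[
\alpha\le\min_j\beta_j\qquad\text{and}\qquad\big(\varrho<1,\quad\text{or}\quad\varrho=1\text{ and }d\le2\big).
\]
Otherwise it is transient, and $\log Q(t)/\log t\to\alpha$ almost surely. If $\varrho>1$, then almost surely, for all large $t$,
\[
t^\alpha(\log t)^{-C}\le Q(t)\le t^\alpha(\log t)^2.
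\]
\end{theorem}

\begin{theorem}[Probability of an empty network]\label{thm:empty}
Under any discipline, the following hold as $t\to\infty$.
\begin{enumerate}
\item If $\alpha\le\min_j\beta_j$ and $\varrho<1$, then $\liminf\P\{Q(t)=0\}>0$.
\item If $\alpha\le\min_j\beta_j$ and $\varrho=1$, then
\[
c(\log t)^{-d/2}\le\P\{Q(t)=0\}\le(\log t)^{-d/2+o(1)},
\]
and $\log Q(t)/\log t\to\alpha$ in probability. For Jackson networks the upper bound improves to $C(\log t)^{-d/2}$.
\item If $\alpha>\min_j\beta_j$ or $\varrho>1$, then $\P\{Q(t)=0\}\le Ct^{-c}$.
\end{enumerate}
\end{theorem}

\begin{remark}
If the routes have bounded length, each component is a single class, so $\varrho<1$. Such a network is recurrent exactly when $\alpha\le\min_j\beta_j$, even if customers revisit stations. With $J=1$ this contains the recurrence theorems of \cite{BGS,GSV} for $\alpha<1$.
\end{remark}

\begin{remark}
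Suppose that all indices of a Jackson network equal $\alpha$. It is recurrent if and only if each component has at most $1/(1-\alpha)$ stations, and at most two components have exactly that many.
\end{remark}

\section{Proofs for the service clocks}\label{sec:clocks}

\subsection{Hitting estimates}

\begin{lemma}\label{lem:one}
Let $D\sim\mathrm{FPP}(\beta,\mu)$ be one of the clocks, and let $s,x\ge0$ and $r\ge1$. The conditional bounds below hold for every possible age at time $s$.
\begin{enumerate}
\item[(a)] $\P\{D(x,x+r]>0\}\ge c\,(r/(x+r))^{1-\beta}$.
\item[(b)] $\P\{D(s+x,s+x+r]>0\mid\F_s\}\le C\,(r/(x+r))^{1-\beta}$.
\item[(c)] $\P\{D(s,2s]>0\mid\F_s\}\ge c$ for $s\ge1$.
\item[(d)] Let $\beta<1$ and let $s$ be large. There is $H\in\F_{2s}$, depending only on $D$, such that $\P(H\mid\F_s)\ge1/2$ and, on $H$,
\[
\P\{D(2s,Bs]=0\mid\F_{2s}\}\ge c_B>0\qquad\text{for each }B>2.
\]
\end{enumerate}
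\end{lemma}

\begin{proof}
Let $p=\P\{D(x,x+r]>0\}$. Restarting the clock at its first ring after $x$ gives
\[
U(x+r)-U(x)\le p\,(1+U(r)),\qquad p\,U(r)\le U(x+2r)-U(x).
\]
By (F3), this proves (a), and (b) for $s=0$.

For (b) in general we may assume that $x\ge r$. Given that the age is $a$, the time $V$ from $s$ to the next ring has density $f(a+v)/\bar F(a)$. This density is non-increasing, so it is at most $1/v$. Separate the cases $V\le x/2$, $x/2<V\le x$ and $x<V\le x+r$. The case $s=0$ then bounds the probability by
\[
C\Big(\frac rx\Big)^{1-\beta}+\frac Cx\int_{x/2}^x\Big(\frac r{x-v+r}\Big)^{1-\beta}\dd v+\frac rx\le C\Big(\frac rx\Big)^{1-\beta}.
\]

In (c), the probability of no ring is $\bar F(a+s)/\bar F(a)$ with $a\le s$. By log-convexity it is at most $\bar F(2s)/\bar F(s)$, which is bounded away from $1$ for $s\ge1$.

For (d), take $H=\{D((2-\eta)s,2s]=0\}$. By (b), $\P(H\mid\F_s)\ge1/2$ if $\eta$ is small and $s\ge1/\eta$. On $H$ the age at time $2s$ lies in $[\eta s,2s]$. The probability in (d) is therefore at least $\bar F(Bs)/\bar F(\eta s)$, and (F2) applies.
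\end{proof}

The \emph{windows at scale $\ell\ge1$ based at $s$} are the intervals
\[
W_j=(s+j\ell,s+(j+2)\ell],\qquad j\ge0.
\]
A subinterval of $(s,s+t]$ of length at most $\ell$ lies in some $W_j$ with $j\le t/\ell$. This gives two \emph{covering bounds} for any family of disjoint $S$-complete subintervals of $(s,s+t]$.
\begin{itemize}
\item[(C1)] The number of members with length in $(\ell/2,\ell]$ is at most four times the number of $S$-complete windows $W_j$, $j\le t/\ell$.
\item[(C2)] At scale $\ell=1$, the number of members inside $W_j$ is at most $D_i(W_j)\mathbf 1\{W_j\text{ is $S$-complete}\}$, for any fixed $i\in S$.
\end{itemize}
By restarting $D_i$ at its first ring in $W_j$, the mean of the variable in (C2) is at most $1+U_i(2)$ times the probability that $W_j$ is $S$-complete. The same holds conditionally on the past.

Let $0=j_0\le j_1\le\dots\le j_m$. Apply Lemma~\ref{lem:one}(b) to each clock, conditioning successively at the right end of the preceding window. If two successive windows overlap, use the trivial bound instead. We obtain
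\begin{equation}\label{eq:multi}
\P\{W_{j_1},\dots,W_{j_m}\text{ are $S$-complete}\mid\F_s\}\le C^m\prod_{l=1}^m(1+j_l-j_{l-1})^{-\Delta(S)}.
\end{equation}

Define $R_S^{>\ell}(I)$ like $R_S(I)$, but allow only subintervals longer than $\ell$. Suppose that $\Delta(S)\ge1$ and $t\ge\ell\ge1$. At each of the scales $2\ell,4\ell,\dots$ below $2t$, the number of complete windows in (C1) has conditional $L^m$ norm at most $C_m\log(2t/\ell)$, by \eqref{eq:multi}. Minkowski's inequality gives
\begin{equation}\label{eq:moments}
\E\big[(R_S^{>\ell}(s,s+t])^m\mid\F_s\big]\le C_m\big(\log(2t/\ell)\big)^{2m},\qquad m=1,2,\dots
\end{equation}

\subsection{The number of complete intervals}\label{subsec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(1)]
All probabilities in this proof are conditional on $\F_s$. Let $I=(s+x,s+x+r]$, and use windows based at $s+x$. By Lemma~\ref{lem:one}(b), a window at scale $\ell$ is complete with probability at most $C\ell/x$. Summing (C1) over dyadic scales gives
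\begin{equation}\label{eq:long}
\E R_S^{>\ell}(I)\le C\,\frac rx\log\frac{2r}\ell,\qquad1\le\ell\le r.
\end{equation}

Fix such an $\ell$, and let $\kappa$ be the index of the first complete window at scale $\ell$. The event $\{\kappa=j\}$ is determined by observing each clock of $S$ up to its first ring after the left end of $W_j$. On this event those rings lie in $W_j$, and the clocks restart independently from them. By Lemma~\ref{lem:one}(a), each $W_{j+j'}$ with $j'\ge2$ is then complete with probability at least $c/j'$.

So, given $\kappa\le r/\ell$, the expected number of complete windows of index at most $2r/\ell+2$ is at least $c\log(2r/\ell)$. Without this conditioning it is at most $Cr/x$. Hence
\begin{equation}\label{eq:short}
\P\{\kappa\le r/\ell\}\le C\,\frac rx\,\frac1{\log(2r/\ell)}.
\end{equation}
If $\kappa>r/\ell$, then $R_S(I)=R_S^{>\ell}(I)$.

Let $k=\lfloor\sqrt n\rfloor$. If $r\ge2^k$, take $\ell=2^{-k}r$. Then \eqref{eq:long}, \eqref{eq:short} and Markov's inequality give
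\[
\P\{R_S(I)\ge n\}\le C\,\frac rx\Big(\frac1k+\frac kn\Big)\le C\,\frac rx\,n^{-1/2}.
\]
If $r<2^k$, then \eqref{eq:long} with $\ell=1$ and (C2) give $\E R_S(I)\le Ckr/x$. Markov's inequality again gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(2)]
Removing the stations with $\beta_i=1$ from $S$ leaves $\Delta(S)$ unchanged and can only increase $R_S$. We may therefore assume that there are none. Choose $\gamma>0$ such that $2\gamma<\Delta(S)-1$ and $2\gamma\le1-\beta_i$ for all $i\in S$.

Put $\tau_0=a$ and $\sigma_{0,i}=0$. Let $\sigma_{l+1,i}$ be the first ring of $D_i$ after $\tau_l$, and set
\[
\tau_{l+1}=\max_{i\in S}\sigma_{l+1,i},\qquad w_l=\max\Big\{1,\ \tau_l-\min_{i\in S}\sigma_{l,i}\Big\}.
\]
For integer $n$, the event $R_S(a,t]\ge n$ implies $\tau_n\le t$, and hence $w_n\le t$. Let $\cG_l$ be generated by the rings of each $D_i$ up to $\sigma_{l,i}$. Given $\cG_l$, the clocks restart independently at the times $\sigma_{l,i}$. This follows by induction, since given $\cG_l$, the time $\sigma_{l+1,i}$ is a stopping time for the $i$-th restarted clock alone.

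Fix $l$. For $r=1,2,4,\dots$, let $V_r$ be the number of $m>l$ with $w_m\in(r/2,r]$. The intervals $[\min_i\sigma_{m,i},\tau_m]$, $m>l$, are disjoint and $S$-complete. Use (C1) or (C2) with windows based at $\tau_l$, and then Lemma~\ref{lem:one}(b). This gives
\[
\E[V_r\mid\cG_l]\le C\sum_{j\ge0}\prod_{i\in S}\Big(1+j+\frac{\tau_l-\sigma_{l,i}}r\Big)^{-(1-\beta_i)}.
\]
Every bracket is at least $1+j$. For the clock with the smallest $\sigma_{l,i}$, it is also at least $\max\{1,w_l/r\}$. Therefore
\[
\E[V_r\mid\cG_l]\le C\min\{1,r/w_l\}^{2\gamma}\sum_{j\ge0}(1+j)^{2\gamma-\Delta(S)}\le C\min\{1,r/w_l\}^{2\gamma}.
\]
Multiply by $(r/2)^{-\gamma}$ and sum over dyadic $r$. For a constant $A$, we get
\[
\E\Big[\sum_{m>l}w_m^{-\gamma}\Bigm|\cG_l\Big]\le Aw_l^{-\gamma}.
\]
Thus $b_l=\sum_{m\ge l}\E w_m^{-\gamma}$ satisfies $b_0\le(1+A)a^{-\gamma}$ and $b_{l+1}\le A(b_l-b_{l+1})$. It follows that
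\[
\P\{w_n\le t\}\le t^\gamma b_n\le(1+A)\Big(\frac ta\Big)^\gamma\Big(\frac A{1+A}\Big)^n.\qedhere
\]
\end{proof}

\subsection{Cascades of service}
In this subsection $\Delta=\Delta(S)\le1$ and $\alpha\le\beta_i$ for $i\in S$. An interval is \emph{$v$-full} if each clock of $S$ rings at least $v$ times in it. We first show that clocks which start close together produce many full intervals.

\begin{lemma}\label{lem:burst}
There are $c_1\in(0,1)$ and $\ell_*\ge1$ with the following property. Let $\ell\ge\ell_*$, let $k\ge5$ be an integer, and let the clocks have arbitrary ages at most $\ell$ at time $\ell$. With conditional probability at least $c_1$, the interval $(2\ell,2^k\ell]$ contains at least $c_1k^2$ intervals that are $\ell^\alpha$-full and at mutual distances greater than $\ell$.
\end{lemma}

\begin{proof}
We construct a random number $G$ of disjoint $\ell^\alpha$-full subintervals of $(2\ell,2^k\ell]$, each longer than $\ell$, such that conditionally on the ages
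\[
\E G\ge ck^2,\qquad\E G^2\le C(\E G)^2.
\]
The lemma then follows from \eqref{eq:PZ} by keeping every second interval.

By Lemma~\ref{lem:one}(c), all clocks of $S$ ring in $(\ell,2\ell]$ with probability at least $c$. To bound $\E G$ from below, we work on this event and restart the clocks at their first such rings. By \eqref{eq:many}, we can choose $\ell_*$ so that any ring is followed by at least $\ell^\alpha$ more within time $\ell$ with probability at least $c$.

\emph{The case $\Delta<1$.} Let $G$ count the $\ell^\alpha$-full intervals among $(2j\ell,2(j+1)\ell]$, $1\le j<2^{k-1}$. By Lemma~\ref{lem:one}(a), all clocks ring in the first half of the $j$-th interval with probability at least $cj^{-\Delta}$. Hence $\E G\ge c2^{k(1-\Delta)}$. By \eqref{eq:multi}, $\E G^2\le C2^{2k(1-\Delta)}$.

\emph{The case $\Delta=1$.} Choose a clock of $S$ with index less than $1$, say $D_1$. Mark a pair $x<y$ of consecutive rings of $D_1$ if
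\begin{itemize}
\item $4\ell\le x\le2^{k-2}\ell$ and $2\ell<y-x\le x$;
\item each other clock of $S$ rings at least $\ell^\alpha$ times in $(x,y)$;
\item $D_1(y,y+\ell]\ge\ell^\alpha$.
\end{itemize}
For a marked pair, let $y'$ be the last ring of $D_1$ in $(y,y+\ell]$. Then $(x,y']$ is $\ell^\alpha$-full and lies in $(2\ell,2^k\ell]$. No gap of $D_1$ between $y$ and $y'$ is longer than $\ell$, so different marked pairs give disjoint intervals. Let $G$ be their number.

Write $r=y-x$. By Lemma~\ref{lem:one}(a), the other clocks all ring in $(x,x+r/2]$ with probability at least $c(r/x)^{\Delta-(1-\beta_1)}=c(r/x)^{\beta_1}$. Since $r/2>\ell$, the second condition holds with probability at least a constant times this. By (F2) and (F3),
\[
\E G\ge c\int_{4\ell}^{2^{k-2}\ell}x^{\beta_1-1}\int_{2\ell}^x\Big(\frac rx\Big)^{\beta_1}f_1(r)\dd r\dd x
\ge c\int_{4\ell}^{2^{k-2}\ell}\log\Big(\frac x{2\ell}\Big)\frac{\mathrm dx}x\ge ck^2.
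\]
Here we used that each dyadic range of $r$ contributes at least a constant to $\int r^{\beta_1}f_1(r)\dd r$. Finally, $G\le R_S^{>\ell}(2\ell,2^k\ell]$, so $\E G^2\le Ck^4$ by \eqref{eq:moments}.
\end{proof}

The lemma produces intervals at increasing scales after the clocks have rung close together. A cascade needs decreasing scales. We obtain these by looking backwards in time from such a near coincidence.

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Fix an integer $h\ge5$ so large that $b=c_1^2h^2/2$ satisfies $z^b\ge2^h$, and put $\eps=2^{-h-1}$. Let $k$ be the least positive multiple of $h$ such that
\begin{equation}\label{eq:k}
2^k\ge T^\alpha\quad\text{if }\Delta<1,\qquad c_1k^2\ge n_T\quad\text{if }\Delta=1.
\end{equation}
Set $M=2^k$ and $\ell=T/M$. Since $\alpha<1$, in both cases $\ell\to\infty$ as $T\to\infty$.

\emph{Step 1: a reversed cascade.} Consider independent copies $D_i'$, $i\in S$, of the clocks, started at $0$. A \emph{reversed cascade} is a list $I'_0,\dots,I'_{m-1}$ of subintervals of $(0,T]$, ordered from right to left and at mutual distances greater than $\ell$, such that
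\[
z^m\ge2^k,\qquad D'_i(I'_l)>\eps z^{-l}T^\alpha\quad\text{for all }i,l.
\]
We claim that
\begin{equation}\label{eq:reversed}
\P\{\text{a reversed cascade exists, and }D'_i(T,2T]>0\text{ for all }i\in S\}\ge c.
\end{equation}

Put $\ell_j=2^{-jh}T$. Call $j\in\{1,\dots,k/h\}$ successful if the event of Lemma~\ref{lem:burst}, with $(\ell_j,h)$ in place of $(\ell,k)$, occurs. This event depends on the rings in $(2\ell_j,\ell_{j-1}]$. Given the rings up to $\ell_j$, it has probability at least $c_1$. So the success indicators dominate independent Bernoulli$(c_1)$ variables. A random walk with positive drift stays non-negative forever with positive probability. Hence, with probability at least $c$, for every $j\le k/h$ at least $c_1j/2$ of the indices $1,\dots,j$ are successful.

On this event, list the intervals of all successful indices from right to left. Their mutual distances exceed $\ell$. If $I'_l$ belongs to index $j$, then $l\ge b(j-1)$, and so
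\[
\eps z^{-l}T^\alpha\le\tfrac12\,2^{-jh}T^\alpha<\ell_j^\alpha\le D'_i(I'_l).
\]
The list has length $m\ge bk/h$, so $z^m\ge2^k$. It is therefore a reversed cascade. Lemma~\ref{lem:one}(c) now gives \eqref{eq:reversed}.

\emph{Step 2: looking backwards from a ring.} Let $D$ be a clock with rings $t_1<t_2<\cdots$. Let $D^{-,n}$ consist of the points $t_n-t_j$, $j<n$, that lie in $(0,T]$. Let $D^{+,n}$ consist of the points $t_j-t_n$, $j>n$. If $D',D''$ are independent copies of $D$ and $\Psi\ge0$ is measurable, then
\begin{multline}\label{eq:palm}
\E\sum_{n:\,2T<t_n\le4T}\Psi(t_n,D^{-,n},D^{+,n})\\
\ge u(4T)\int_{2T}^{4T}\E\big[\Psi(x,D'|_{(0,T]},D'');\ D'(T,2T]>0\big]\dd x.
\end{multline}
To see this, reverse the order of the first $n$ inter-event times in the $n$-th term. This preserves their law and $t_n$, and it turns $D^{-,n}$ into $D|_{(0,T]}$. The process $D^{+,n}$ is an independent copy of $D$. Now restrict to the event that the first ring $\sigma$ after $T$ is at most $2T$. Given the rings up to $\sigma$, the later rings have intensity $u(x-\sigma)\ge u(4T)$ at $x\in(2T,4T]$. This proves \eqref{eq:palm}.

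\emph{Step 3: anchors.} Return to the original clocks. Given $\F_T$, all clocks of $S$ ring in $(T,2T]$ with probability at least $c$. For the rest of the proof we condition on this event and on their first such rings. The clocks restart independently from these rings.

Cut $(4T,5T]$ into $M$ cells of length $\ell$. An \emph{anchor} is a tuple $(x_i)_{i\in S}$, where $x_i$ is a ring of $D_i$ and all $x_i$ lie in one cell $(y,y+\ell]$. It is \emph{good} if the clocks, each viewed backwards from its own $x_i$, have a reversed cascade. When $\Delta=1$, we also require that $(y+2\ell,y+T]$ contain at least $c_1k^2$ disjoint $\ell^\alpha$-full intervals.

A good anchor implies $\cE_S(T)$. Indeed, the intervals
\[
I_l=\{x-v:\ x\in(y,y+\ell],\ v\in I'_l\},\qquad0\le l<m,
\]
are disjoint, are ordered from left to right, and lie in $(3T,y+\ell]$. They satisfy \eqref{eq:cascade} because $I_l\supset x_i-I'_l$. If $\Delta<1$, then $m\ge n_T$ by \eqref{eq:k}. If $\Delta=1$, append the full intervals after the cell, of which there are at least $n_T$. They too satisfy \eqref{eq:cascade}, since $\ell^\alpha\ge2^{-k}T^\alpha\ge z^{-m}T^\alpha$.

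\emph{Step 4: the second moment.} Let $\xi$ be the number of anchors and $\xi'$ the number of good ones. Put $\theta=\sum_{i\in S}\beta_i$, so that
\[
\prod_{i\in S}\ell\,T^{\beta_i-1}=\ell^\theta M^{-\Delta}.
\]
Points of $(4T,5T]$ are at distance between $2T$ and $4T$ from the restarts, so \eqref{eq:palm} applies to each clock in turn. The backward requirement has probability at least $c$ by \eqref{eq:reversed}. Clocks restarted in one cell have ages at most $\ell$ at its end. So the forward requirement has probability at least $c_1$, by Lemma~\ref{lem:burst} shifted by $y$. Therefore
\[
\E\xi'\ge c\,\ell^\theta M^{1-\Delta}.
\]

For two cells $I,I'$ whose indices differ by $j\ge0$, the renewal property and (F3) give
\[
\E[D_i(I)D_i(I')]\le C\,\ell\,T^{\beta_i-1}\cdot\ell^{\beta_i}(1+j)^{\beta_i-1}.
\]
Multiply over $i$ and sum over the pairs of cells to get
\[
\E\xi^2\le C\ell^{2\theta}M^{1-\Delta}\sum_{j=1}^Mj^{-\Delta}.
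\]
By the Cauchy--Schwarz inequality,
\[
\P\{\xi'>0\}\ge\frac{(\E\xi')^2}{\E\xi^2}\ge\frac{cM^{1-\Delta}}{\sum_{j=1}^Mj^{-\Delta}}.
\]
This is at least $c$ if $\Delta<1$. If $\Delta=1$, it is at least $c/k\ge c(\log T)^{-1/2}$.
\end{proof}

\section{Proofs for the network}\label{sec:network}

\subsection{Emptying the network}
Let $L_k$ be the length of the route of the $k$-th customer. Since $P$ has spectral radius less than $1$, we can fix $z>1$ with $\E z^{L_1}<\infty$. Put
\[
Z(s)=\sum_{k\le N(s)}z^{L_k},\qquad\text{so that}\quad\E Z(s)\le Cs^\alpha.
\]
The next lemma is deterministic and holds for every discipline.

\begin{lemma}\label{lem:drain}
Let $T>1$. Suppose that $\cE_S(T)$ occurs and $Z(2T)\le\eps T^\alpha\log z$. Suppose also that $(2T,6T]$ contains no arrival and no ring of a station outside $S$. Then all stations of $S$ are empty at time $6T$.
\end{lemma}

\begin{proof}
Call a customer active while it is at a station of $S$. During $(2T,6T]$ no customer becomes active, and only active customers are served. Since $y_+\le z^y/\log z$ for real $y$,
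\begin{equation}\label{eq:work}
\sum_{k\le N(2T)}(L_k-l)_+\le\eps z^{-l}T^\alpha,\qquad l\ge0.
\end{equation}

Suppose that just before $I_l$ every active customer has been served at least $l$ times. This is trivially true for $l=0$. Then \eqref{eq:work} bounds the total number of services during $I_l$. By \eqref{eq:cascade}, each station of $S$ has more rings than this in $I_l$, so it is empty at some moment of $I_l$. Hence every customer that was active before $I_l$ is served during $I_l$.

By induction, a customer that is active after $I_{n_T-1}$ has been served at least $n_T$ times and still needs another service. This is impossible, because the right side of \eqref{eq:work} is less than $1$ for $l=n_T$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\alpha\le\min_j\beta_j$ and $\varrho\le1$. For each $\Lambda>0$ there are $B>2$ and $c>0$ with the following property. For all large $s$ there is an event $\mathcal A_s\in\F_{Bs}$ on which $Q(Bs)=0$, and
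\[
\P(\mathcal A_s\mid\F_s)\ge c(\log s)^{-d/2}\qquad\text{on }\{Z(s)\le\Lambda s^\alpha\}.
\]
\end{proposition}

\begin{proof}
Take a clearing sequence $S_1,\dots,S_m$ with $d$ critical terms. Add all stations of index $1$ to each term, which does not change $\Delta$. Choose $\eps$ small enough for Theorem~\ref{thm:cascade} to hold for every $S_l$.

Given $\F_s$, the expected number of arrivals in $(s,2s]$ is at most $1+\E N(s)$. By Markov's inequality there is $C_0$ such that $Z(2s)-Z(s)\le C_0s^\alpha$ with conditional probability at least $3/4$. Choose $B_0\ge2$ with $\Lambda+C_0\le\eps B_0^\alpha\log z$, and put
\[
T_l=6^{l-1}B_0s,\qquad B=6^mB_0.
\]
Let $\mathcal A_s$ be the event that
\begin{itemize}
\item[(i)] $Z(2s)\le(\Lambda+C_0)s^\alpha$ and $N(2s,Bs]=0$;
\item[(ii)] for each $l\le m$, the event $\cE_{S_l}(T_l)$ occurs and no station outside $S_l$ rings in $(2T_l,6T_l]$.
\end{itemize}
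On $\{Z(s)\le\Lambda s^\alpha\}$, Lemma~\ref{lem:one}(d) shows that (i) has conditional probability at least $c_B/4$. For (ii), condition successively at the times $T_l$. Apply Theorem~\ref{thm:cascade} to $S_l$, and Lemma~\ref{lem:one}(d) to the other clocks, whose indices are less than $1$. This gives conditional probability at least $c(\log s)^{-d/2}$. Events (i) and (ii) are conditionally independent, which proves the bound.

On $\mathcal A_s$, Lemma~\ref{lem:drain} shows that the stations of $S_l$ are empty at time $6T_l$. Cut each route according to the clearing sequence. A customer that has finished its first $l-1$ pieces, but not the $l$-th, is at a station of $S_l$. By induction, every customer has finished $l$ pieces by time $6T_l$. Hence the network is empty at time $6T_m=Bs$.
\end{proof}

\begin{proof}[Proof of recurrence and of the lower bounds in Theorem~\ref{thm:empty}]
Let $\alpha\le\min_j\beta_j$ and $\varrho\le1$. Given $\delta\in(0,1)$, choose $\Lambda$ so that $\P\{Z(s)>\Lambda s^\alpha\}\le\delta$ for all $s$. Proposition~\ref{prop:lower} with $s=t/B$ gives $\P\{Q(t)=0\}\ge c(\log t)^{-d/2}$. This includes the case $\varrho<1$, where $d=0$.

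Now let $d\le2$. Put $s_n=B^n$ and $H_n=\{Z(s_n)\le\Lambda s_n^\alpha\}$. For large $n$ we have $\mathcal A_{s_n}\in\F_{s_{n+1}}$ and
\[
\P(\mathcal A_{s_n}\mid\F_{s_n})\ge c\,n^{-1}\mathbf 1_{H_n}.
\]
The ratio $\sum_{n\le k}n^{-1}\mathbf 1_{H_n^c}\big/\sum_{n\le k}n^{-1}$ has mean at most $\delta$. It tends to $1$ on the event that $\sum_nn^{-1}\mathbf 1_{H_n}<\infty$. By Fatou's lemma, that event has probability at most $\delta$. By Theorem~\ref{thm:levy}, infinitely many $\mathcal A_{s_n}$ occur with probability at least $1-\delta$. Since $\delta$ is arbitrary, the network is recurrent.
\end{proof}

\begin{remark}\label{rem:ordinary}
Suppose instead that the servers are ordinary. Each visit to station $j$ then needs an independent Mittag-Leffler service time $X$ of index $\beta_j$, and a non-empty station always works. Such a network is recurrent for any routing if $\alpha\le\min_j\beta_j$. Indeed, $\E\min\{X,x\}\le Cx^{1-\alpha}$ for $x\ge1$. So the total work arriving in $(0,s]$ exceeds $\Lambda s$ with probability at most $C\Lambda^{-\alpha}$. The same holds, conditionally on the past, for $(s,2s]$. If neither amount exceeds $\Lambda s$, a pause in arrivals during $(2s,(2+2\Lambda)s]$ empties the network. Lemma~\ref{lem:one}(d) and the argument above then give recurrence. The conditions on $\varrho$ and $d$ are therefore caused by restlessness.
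\end{remark}

\subsection{Blocked routes}
The \emph{word} of an interval $I$ is the chronological list of the stations that ring in $I$, with one letter for each ring. A route is \emph{blocked} in $I$ if its sequence of stations is not a subsequence of this word. Under any discipline, a customer with a blocked route cannot both arrive and leave during $I$. Fix $q\in(0,1)$ such that every route of length $n$ has probability at least $q^n$.

\begin{lemma}\label{lem:backlog}
Let $T\ge1$, $n\ge1$ and $\delta\in(0,1)$. Let $G$ be an event, determined by the service clocks, on which some route of length at most $n$ is blocked in $(\delta T,2T]$. Then
\[
\P\Big\{\min_{T\le t\le2T}Q(t)<\tfrac12q^n(\delta T)^\alpha\Big\}\le\P(G^c)+C\delta^\alpha+Cq^{-n}(\delta T)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:arrivals}, $N(\delta T,T]>(\delta T)^\alpha$ except with probability $C(\delta^\alpha+T^{-\alpha})$. Condition on $N$ and the service clocks, assume this inequality and $G$, and choose a blocked route of length at most $n$. The number of customers arriving in $(\delta T,T]$ with that route is binomial with mean at least $q^n(\delta T)^\alpha$. All of them are present throughout $[T,2T]$. Chebyshev's inequality finishes the proof.
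\end{proof}

A \emph{block} of a word is a run of consecutive letters. We call it subcritical, critical or supercritical according to the set of stations that appear in it. When $\varrho=1$, we call a word \emph{$n$-simple} if it can be cut into at most $n$ blocks, of which none is supercritical and at most $d-1$ are critical.

\begin{lemma}\label{lem:blocked}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item For each component $\cC$ that is not subcritical, there is a route of length at most $Cn$ that is blocked in every interval $I$ with $R_{S(\cC)}(I)<n$.
\item If $\varrho=1$ and the word of $I$ is $n$-simple, then some route of length at most $Cn$ is blocked in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), insert $n$ tours of $\cC$ into a fixed route that visits $\cC$. If the result is not blocked in $I$, its tours give $n$ disjoint $S(\cC)$-complete intervals.

For (2), let $S_1,\dots,S_e$, with $e\le d-1$, be the station sets of the critical blocks in order. Let $\mathcal U$ list the sets $S(\cC)$ of all subcritical components in a topological order. By the definition of $d$,
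\begin{equation}\label{eq:notclearing}
\mathcal U,\ S_1,\ \mathcal U,\ S_2,\ \dots,\ S_e,\ \mathcal U
\end{equation}
is not a clearing sequence. So some route $\pi$ cannot be cut according to it. There are finitely many possibilities for $(S_1,\dots,S_e)$, so we may take $\pi$ of length at most $C$. For each critical component that $\pi$ visits, insert $n$ consecutive tours of that component. The resulting route $\pi'$ has length at most $Cn$.

Suppose that $\pi'$ is not blocked, and fix an embedding of it in the word. There are at most $n-1$ boundaries between blocks. So for each critical component $\cC$ visited by $\pi$, one of the $n$ tours lies in a single block. That block is critical. If it is the $i(\cC)$-th critical block, then $S(\cC)\subset S_{i(\cC)}$.

The numbers $i(\cC)$ are non-decreasing along $\pi$. If $i(\cC)=i(\cC')=i$, then the part of $\pi$ between $\cC$ and $\cC'$ is embedded in the same block, so it uses only stations in $S_i$. For each value $i$ that occurs, assign to $S_i$ the part of $\pi$ from its entry into the first component with $i(\cC)=i$ to its exit from the last. The remaining parts of $\pi$ visit only subcritical components, and each can be cut according to $\mathcal U$. We have now cut $\pi$ according to \eqref{eq:notclearing}, which is a contradiction.
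\end{proof}

The next proposition shows that each critical term of a clearing sequence costs a factor $n^{-1/2+o(1)}$, even when the critical sets overlap or coincide.

\begin{proposition}\label{prop:simple}
Let $\varrho=1$, fix an integer $A\ge1$, and put $n=\lfloor\log T/\log\log T\rfloor$. As $T\to\infty$, the word of $I=(n^{-A}T,2T]$ fails to be $n$-simple with probability at most $n^{-d/2+o(1)}$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1/2)$. Choose an integer $A'\ge1$ such that $A'(\Delta(S)-1)\ge d$ for every supercritical set $S$. Put $r=n^{-A-A'}T$, which exceeds $1$ for large $T$. Cut $I$ into the cells $(jr,(j+1)r]$, where $n^{A'}\le j<2n^{A+A'}$. A \emph{double cell} is a union of two adjacent cells. A cell is \emph{heavy} if its value of $R_S$ is at least $n^{1-2\eta}$ for some critical set $S$. Consider three events:
\begin{itemize}
\item[(i)] no double cell is $S$-complete for a supercritical $S$;
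\item[(ii)] $R_S^{>r}(I)\le n^\eta$ for all $S$ with $\Delta(S)\ge1$;
\item[(iii)] there are no $d$ pairwise non-adjacent heavy cells.
\end{itemize}

By Lemma~\ref{lem:one}(b), event (i) fails for a given $S$ with probability at most $C\sum_{j\ge n^{A'}}j^{-\Delta(S)}\le Cn^{-d}$. By \eqref{eq:moments} with a large $m$, event (ii) fails with probability at most $Cn^{-d}$.

For (iii), take cell indices $j_1<\dots<j_d$ with differences at least $2$. Apply Theorem~\ref{thm:rounds}(1) successively, each time conditioning at the end of the preceding chosen cell. The probability that all $d$ cells are heavy is at most
\[
Cn^{-d(1-2\eta)/2}\,\frac1{j_1}\prod_{l=2}^d\frac1{j_l-j_{l-1}-1}.
\]
Summing over the indices, (iii) fails with probability at most $C(\log n)^dn^{-d/2+d\eta}$. Since $\eta$ is arbitrary, it remains to show that (i)--(iii) make the word $n$-simple for large $T$.

Take the leftmost heavy cell together with its right neighbour, if it has one. Repeat with the heavy cells not yet covered. By (iii), this gives at most $d-1$ disjoint intervals that cover all heavy cells. Make the word of each interval one block. By (i), none of these blocks is supercritical. The rest of $I$ consists of at most $d$ intervals without heavy cells. Let $I'$ be one of them.

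Let $\Delta(S)\ge1$, and take a family of disjoint $S$-complete subintervals of $I'$. By (ii), at most $n^\eta$ of them are longer than $r$. Each of the others lies in an $S$-complete double cell. By (i) this forces $S$ to be critical, and by (ii) there are at most $2n^\eta$ such double cells. Since $I'$ has no heavy cell, each double cell contains at most $2n^{1-2\eta}+1$ members of the family. Hence $R_S(I')\le Cn^{1-\eta}$.

Cut the word of $I'$ greedily, from left to right, into maximal subcritical blocks. Each block except the last, extended by the next letter, has a station set with $\Delta\ge1$. The odd-numbered extended blocks are disjoint. So the number of blocks is at most
\[
1+2\sum_{S:\,\Delta(S)\ge1}R_S(I')\le Cn^{1-\eta}.
\]
Altogether we have used at most $Cn^{1-\eta}\le n$ blocks. None is supercritical, and at most $d-1$ are critical.
\end{proof}

\subsection{Transience and the upper bounds}
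We now finish the proofs of Theorems~\ref{thm:main} and~\ref{thm:empty}. Almost sure statements follow from the Borel--Cantelli lemma along $T=2^k$. For instance, Markov's inequality gives $\P\{N(2T)>T^\alpha(\log T)^2\}\le C(\log T)^{-2}$. So, in every network, almost surely
\begin{equation}\label{eq:trivial}
Q(t)\le N(t)\le t^\alpha(\log t)^2\qquad\text{for all large }t.
\end{equation}
Write $Q_*(T)=\min_{T\le t\le2T}Q(t)$.

\begin{proof}[The case $\alpha>\beta_j$ for some $j$]
Let $0<\eta<(\alpha-\beta_j)/2$. By Lemma~\ref{lem:arrivals} and Chebyshev's inequality, at least $cT^{\alpha-\eta}$ customers whose routes visit station $j$ arrive by time $T$, except with probability $CT^{-\eta}$. By Markov's inequality, $D_j(2T)\le T^{\beta_j+\eta}$ except with probability $CT^{-\eta}$. Each of these customers needs its own ring of $D_j$ before leaving. Hence
\[
\P\{Q_*(T)<cT^{\alpha-\eta}\}\le CT^{-\eta}.
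\]
This proves Theorem~\ref{thm:empty}(3) in this case. Since $\eta$ can be arbitrarily small, together with \eqref{eq:trivial} it also gives $\log Q(t)/\log t\to\alpha$ almost surely.
\end{proof}

\begin{proof}[The case $\varrho>1$]
Let $S=S(\cC)$ for a supercritical component $\cC$, and let $1\le x\le\log T$. By Theorem~\ref{thm:rounds}(2), for a large constant $A$ the event $G=\{R_S(e^{-x}T,2T]<\lceil Ax\rceil\}$ fails with probability at most $Ce^{-x}$. Lemmas~\ref{lem:blocked}(1) and~\ref{lem:backlog} give a constant $A'\ge1$ such that
\[
\P\{Q_*(T)<e^{-A'x}T^\alpha\}\le Ce^{-\alpha x}+Ce^{A'x}T^{-\alpha}.
\]
The choice $x=\alpha\log T/(2A')$ proves Theorem~\ref{thm:empty}(3). With $x=(2/\alpha)\log\log T$, the right side is summable along $T=2^k$. Hence almost surely $Q(t)\ge t^\alpha(\log t)^{-C}$ for all large $t$.
\end{proof}

\begin{proof}[The case $\varrho=1$]
Take $n$ as in Proposition~\ref{prop:simple}, choose $A$ with $A\alpha\ge d$, and put $\delta=n^{-A}$. Then $q^{Cn}(\delta T)^\alpha=T^{\alpha-o(1)}$. By Proposition~\ref{prop:simple} and Lemmas~\ref{lem:blocked}(2) and~\ref{lem:backlog}, for every $\eta>0$,
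\[
\P\{Q_*(T)<T^{\alpha-\eta}\}\le(\log T)^{-d/2+o(1)}.
\]
Together with \eqref{eq:trivial}, this proves the general upper bound and the convergence in probability in Theorem~\ref{thm:empty}(2). If $d\ge3$, the right side is summable along $T=2^k$, so $\log Q(t)/\log t\to\alpha$ almost surely. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[The sharp bound for Jackson networks]
Let $S_1,\dots,S_d$ be the station sets of the critical components. They are disjoint. Take $n=\lceil\eta\log t\rceil$, and let $\pi_1,\dots,\pi_d$ be the routes given by Lemma~\ref{lem:blocked}(1). If $\eta$ is small and $t$ is large, each has probability at least $t^{-\alpha/4}$.

Let $\kappa$ be the least $j\ge1$ with $N(2^{-j}t,t]>t^{\alpha/2}$, or $\infty$ if there is none. Put $j_*=\lfloor\frac12\log_2t\rfloor$. By Lemma~\ref{lem:arrivals}, $\P\{\kappa>j\}\le C2^{-\alpha j}$ for $j\le j_*$. Given $\kappa=j$, each $\pi_l$ is drawn by some customer arriving in $(2^{-j}t,t]$, except with total probability at most $d\exp(-t^{\alpha/4})$. If all of them are drawn and $Q(t)=0$, then
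\[
R_{S_l}(2^{-j}t,t]\ge n,\qquad l=1,\dots,d.
\]
These $d$ events are independent of each other and of $N$.

The quantity $R_S+1$ is subadditive over adjacent intervals. Split $(2^{-j}t,t]$ into $j$ dyadic intervals and apply Theorem~\ref{thm:rounds}(1) to each. This shows that each of the $d$ events has probability at most $Cj(j/n)^{1/2}$. Therefore
\[
\P\{Q(t)=0\}\le Ct^{-\alpha/2}+C\sum_{j\ge1}2^{-\alpha j}j^{3d/2}n^{-d/2}\le C(\log t)^{-d/2}.\qedhere
\]
\end{proof}

\section{Example: production lines with rework}\label{sec:example}

Throughout this section we assume that $\alpha\le\min_j\beta_j$, so each station would be recurrent if it faced the arrivals alone.

First take $J$ stations of index $\beta<1$ in series. After the last station, a customer returns to the first with probability $p\in[0,1)$ and otherwise leaves. If $p=0$, then $\varrho=1-\beta$, and the line is recurrent for every $J$. If $p>0$, then $\varrho=J(1-\beta)$, and there is only one component. The line is then recurrent if and only if
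\[
\beta\ge1-\frac1J.
\]
For instance, let $J=2$, $\beta=0.4$ and $\alpha=0.1$. By time $t$, each station has offered of order $t^{0.4}$ services, while only of order $t^{0.1}$ customers have arrived. Nevertheless, for every $p>0$, at least $t^{0.1}(\log t)^{-C}$ customers are present at all large times.

Next put $m$ such loops in series, each with its own two stations of index $1/2$ and with $p>0$. Now $\varrho=1$ and $d=m$, so $\P\{Q(t)=0\}$ has exact order $(\log t)^{-m/2}$. The line is recurrent with one or two loops and transient with three or more.

Finally, consider a multiclass line with three stations, where $\beta_1=\beta_2=1/2$. A customer passes through three stages, each with its own classes. Each stage consists of a geometric number of tours of stations $1$ and $2$. Between consecutive stages, the customer is inspected once at station $3$. Again $\varrho=1$. If $\beta_3=1$, the single set $\{1,2,3\}$ is a clearing sequence, so $d=1$ and the line is recurrent. If $\beta_3<1$, that set is supercritical, so no term of a clearing sequence can accommodate whole tours from two different stages. Then $d=3$ and the line is transient. Recurrence is thus decided by a station that each customer visits only twice.

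\appendix

\section{Auxiliary results}\label{app}

We use the Paley--Zygmund inequality: for $G\ge0$ with $0<\E G^2<\infty$,
\begin{equation}\label{eq:PZ}
\P\{G\ge\tfrac12\E G\}\ge\frac{(\E G)^2}{4\,\E G^2}.
\end{equation}

\begin{theorem}[L\'evy's Borel--Cantelli lemma, see \cite{Durrett}]\label{thm:levy}
Let $(\cG_n)$ be a filtration and let $A_n\in\cG_{n+1}$. Almost surely, infinitely many $A_n$ occur if and only if $\sum_n\P(A_n\mid\cG_n)=\infty$.
\end{theorem}

\begin{lemma}\label{lem:arrivals}
Let $N\sim\mathrm{FPP}(\alpha,\lambda)$ with $\alpha<1$. For $T\ge1$ and $\delta,y\in(0,1]$,
\[
\P\{N(\delta T,T]\le yT^\alpha\}\le C(\delta^\alpha+y+T^{-\alpha}).
\]
\end{lemma}

\begin{proof}
We may assume that $\delta\le1/4$. If there is no arrival in $(\delta T,T/2]$, then some renewal epoch in $[0,\delta T]$ is followed by a gap longer than $T/4$. This has probability at most $(1+U(\delta T))\bar F(T/4)\le C(T^{-\alpha}+\delta^\alpha)$.

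Otherwise, restart at the first arrival in $(\delta T,T/2]$. The event in the lemma then requires the next $k=\lceil yT^\alpha\rceil$ inter-arrival times $X_1,\dots,X_k$ to add up to more than $T/2$. In that case $\sum_i\min\{X_i,T/2\}\ge T/2$. By Markov's inequality and (F2), this has probability at most $CkT^{-\alpha}\le C(y+T^{-\alpha})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB}
K.~S. Alexander and Q.~Berger.
\newblock Local asymptotics for the first intersection of two independent renewals.
\newblock {\em Electronic Journal of Probability} \textbf{21} (2016).

\bibitem{AC}
G.~Ascione and L.~Caputo.
\newblock Scaling limits for some Mittag-Leffler queues.
\newblock arXiv:2602.16521, 2026.

\bibitem{Borovkov}
A.~A. Borovkov.
\newblock {\em Stochastic Processes in Queueing Theory}.
\newblock Springer, New York, 1976.

\bibitem{Bramson}
M.~Bramson.
\newblock Stability of queueing networks.
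\newblock {\em Probability Surveys} \textbf{5} (2008), 169--345.

\bibitem{BGS}
J.~Butt, N.~Georgiou, and E.~Scalas.
\newblock Queuing models with Mittag-Leffler inter-event times.
\newblock {\em Fractional Calculus and Applied Analysis} \textbf{26} (2023), 1465--1503.

\bibitem{CPP}
D.~O. Cahoy, F.~Polito, and V.~V. Phoha.
\newblock Transient behavior of fractional queues and related processes.
\newblock {\em Methodology and Computing in Applied Probability} \textbf{17} (2015), 739--759.

\bibitem{Dai}
J.~G. Dai.
\newblock On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models.
\newblock {\em Annals of Applied Probability} \textbf{5} (1995), 49--77.

\bibitem{Durrett}
R.~Durrett.
\newblock {\em Probability: Theory and Examples}, 5th ed.
\newblock Cambridge University Press, 2019.

\bibitem{FGS}
L.~R. Fontes, P.~A. Gomes, and R.~Sanchis.
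\newblock Contact process under heavy-tailed renewals on finite graphs.
\newblock {\em Bernoulli} \textbf{27} (2021). arXiv:1907.00290.

\bibitem{GSV}
N.~Georgiou, E.~Scalas, and V.~Vysotsky.
\newblock A restless time-fractional multiclass queue.
\newblock arXiv preprint, October 2025.

\bibitem{GKMR}
R.~Gorenflo, A.~A. Kilbas, F.~Mainardi, and S.~Rogosin.
\newblock {\em Mittag-Leffler Functions, Related Topics and Applications}.
\newblock Springer, 2014.

\bibitem{Hawkes}
J.~Hawkes.
\newblock Intersections of Markov random sets.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} \textbf{37} (1977), 243--251.

\bibitem{Jackson}
J.~R. Jackson.
\newblock Networks of waiting lines.
\newblock {\em Operations Research} \textbf{5} (1957), 518--521.

\bibitem{Lomholt}
M.~A. Lomholt, L.~Lizana, R.~Metzler, and T.~Ambj\"ornsson.
\newblock Microscopic origin of the logarithmic time evolution of aging processes in complex systems.
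\newblock {\em Physical Review Letters} \textbf{110} (2013), 208301.

\bibitem{MNV}
M.~M. Meerschaert, E.~Nane, and P.~Vellaisamy.
\newblock The fractional Poisson process and the inverse stable subordinator.
\newblock {\em Electronic Journal of Probability} \textbf{16} (2011), 1600--1620.

\bibitem{Popov}
S.~Popov.
\newblock Recurrence and transience of open Jackson networks with balanced nodes.
\newblock arXiv:2609.31183, 2026.

\bibitem{Szczotka}
W.~Szczotka.
\newblock GI/GI/1 queues with infinite means of service time and interarrival time.
\newblock {\em Probability and Mathematical Statistics} \textbf{36} (2016), 279--293.

\end{thebibliography}

\end{document}
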